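# A Conservation Law for the Substationary Points of a Semi-Infinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semismooth and smoothing Newton methods for semi-infinite programming solve a finite KKT system with a guessed number $p$ of attainers. This system can have infeasible solutions. We determine how its solutions for different $p$ are related. We assume smooth data, a compact index set $V$ satisfying LICQ, and a growth condition that holds for convex problems with a coercive objective and a Slater point. The smoothed system then has Brouwer degree $\pm\chi(V)^p$, where $\chi$ is the Euler characteristic. For generic data, each solution has a number $k$ of attainers, a sign $\sigma$, and an integer $\nu$, which is a corrected Euler characteristic of its set of violated indices. We prove that $\sum\sigma(1-t)^kt^\nu=1$ identically in $t$. For strictly convex problems in any given number of variables, we find all signed counts that occur when $V$ is an interval or has dimension at least two.

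**Key words:** Semi-infinite programming, Substationary point, Smoothing function, Brouwer degree, Euler characteristic

## 1. Introduction

Semi-infinite programming (SIP) deals with constraints that must hold over a continuum of parameters, as in approximation and engineering design [7]. We study the problem

$$\min\{f(x):\ g(x,v)\le0\ \ \forall v\in V\},\qquad V=\{v\in R^m:\ c_j(v)\le 0,\ j=1,\dots,q\},\tag{1}$$

where $x\in R^n$. Its lower level problem at $x$ is

$$\min\{-g(x,v):\ v\in V\}.\tag{2}$$

Qi, Wu and Zhou [15] and Li, Qi, Tam and Wu [12] apply Newton methods to the first order conditions of both levels. Let $\phi^\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon^2}-a-b$. For a chosen number $p$ of attainers, the smoothing function of [12] is

$$H_p^\epsilon(x,u,v,w)=\begin{pmatrix}\nabla f(x)+\sum_{i=1}^pu_i\nabla_xg(x,v^i)\\ \big(\phi^\epsilon(u_i,-g(x,v^i))\big)_{i}\\ \big(-u_i\nabla_vg(x,v^i)+\sum_{j=1}^qw^i_j\nabla c_j(v^i)\big)_{i}\\ \big(\phi^\epsilon(w^i_j,-c_j(v^i))\big)_{i,j}\end{pmatrix}.\tag{3}$$

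The $x$-part of a zero of $H_p^0$, for any $p\ge0$, is called a **substationary point**. Such a point need not be feasible, since the $v^i$ need not solve (2) globally. Moreover, the correct $p$ is usually unknown. In [12] it is suggested to try $p=1,2,\dots$ in turn and to test feasibility afterwards. Later methods enforce feasibility through an aggregated constraint [14].

In this paper we ask what the infeasible substationary points are. Are they accidents of the data, or does the true solution force them to exist? We show that the substationary points for all $p$ obey one identity. Under Assumption 1 below, which consists of smoothness, LICQ on $V$ and a growth condition, the results are as follows.

(i) For all $p$ and $\epsilon$, the degree of $H_p^\epsilon$ is $(-1)^{p(1+q)}\chi(V)^p$.

(ii) If all substationary points are regular, which is a generic property, then

$$\sum_{x\text{ substationary}}\sigma(x)\,(1-t)^{k(x)}\,t^{\nu(x)}=1\qquad\text{for all }t\ne0.\tag{4}$$

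Here $k(x)$ is the number of attainers and $\sigma(x)$ is the sign of a Jacobian. The integer $\nu(x)$ is the Euler characteristic of the violated index set minus the number of attainers of odd Morse index.

(iii) For regular strictly convex problems with $m\ge2$, identity (4) is the only restriction on the signed counts besides two evident ones: $k\le n$, and $f$ has exactly one critical point. On an interval there is a similar complete description. In that case a solution with $p^*$ attainers forces at least $p^*$ infeasible substationary points whose violated index set has a single interval as its closure.

Linear objectives do not satisfy the growth condition and are not covered.

Two lines of earlier work are close to ours. Degree theory and Morse theory for KKT points were developed by Kojima [11] and by Jongen, Jonker and Twilt [9]; see [10] for semi-infinite problems. These theories count feasible points. Infeasible basic solutions of problems with *finitely* many constraints were counted by Clarkson [1] and by Gärtner and Welzl [6]; see [3] for recent related results. Their identities follow by sorting the subsets of constraints according to their optimal bases. For a nondegenerate finite convex program, this gives (4) with all signs positive and with $\nu$ the number of violated constraints.

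We borrow that double counting idea. The system (3) with too many attainers takes the place of a subset of constraints, and its degree takes the place of the number of subsets. The use of $\chi$ as a substitute for cardinality is familiar from Euler calculus [16], and signed counts of multiple tangencies go back to Fabricius-Bjerre [4]. We know of no earlier form of (i)–(iii) for a continuum of constraints.

Section 2 defines $k$, $\nu$ and $\sigma$. Section 3 computes the degree of the smoothing function. Section 4 proves (4) and the genericity of regular problems. Section 5 proves the converse, and Section 6 treats the case of an interval.

## 2. Substationary Points and Their Weights

The following assumption is in force throughout.

ASSUMPTION 1. *(i) The functions $f$, $g$ and $c_j$ are $C^\infty$. The set $V$ is nonempty and compact, and the active gradients $\nabla c_j(v)$ are linearly independent at every $v\in V$ (LICQ).*

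*(ii) There are $\hat x\in R^n$, $\delta>0$ and $\kappa\ge0$ such that for all $x\in R^n$ and $v\in V$,*

$$\nabla f(x)^T(x-\hat x)\ge\delta\|x-\hat x\|-\kappa,\qquad \nabla_xg(x,v)^T(x-\hat x)\ge g(x,v)+\delta.\tag{5}$$

Convexity is not required. However, if $f$ is convex and coercive, each $g(\cdot,v)$ is convex, and $g(\hat x,\cdot)<0$ on $V$, then (5) follows from the gradient inequality. If in addition $\nabla^2f$ is positive definite everywhere, we call the problem **strictly convex**.

We recall some facts about $\min\{h(v):v\in V\}$ for a smooth function $h$. A KKT point $v$ is *nondegenerate* if the multipliers of the active constraints are positive and the Hessian of the Lagrangian is nonsingular on the tangent space of these constraints. Its *index* $\lambda(v)$ is the number of negative eigenvalues of this restricted Hessian. We put $e(v)=(-1)^{\lambda(v)}$. Under Assumption 1(i) the following statements hold; see [9].

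(F1) If $h$ converges in $C^1$, limits of KKT points are KKT points. If $h$ depends smoothly on parameters, a nondegenerate KKT point continues to a locally unique smooth branch of nondegenerate KKT points of the same index.

(F2) For almost every $\eta\in R^m$, all KKT points for $h(v)+\eta^Tv$ are nondegenerate.

(F3) If all KKT points are nondegenerate, they are finite in number. For every $r\le\infty$, the sum of $e(v)$ over the KKT points with $h(v)<r$ equals $\chi(\{v\in V:h(v)<r\})$.

An **attainer** of $x$ is a KKT point $v$ of (2) with $g(x,v)=0$. Thus $x$ is substationary if and only if $-\nabla f(x)$ is a nonnegative combination, possibly empty, of the vectors $\nabla_xg(x,v)$ at attainers. By Carathéodory's theorem, every substationary point comes from a zero of some $H_p^0$ with $p\le n$.

If $v(x)$ is a branch of nondegenerate KKT points of (2), its *value function* $\gamma(x)=g(x,v(x))$ satisfies $\nabla\gamma(x)=\nabla_xg(x,v(x))$. We call a substationary point $\bar x$ **regular** if the following conditions hold.

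(R1) All its attainers are nondegenerate. They are then finite in number, say $\bar v^1,\dots,\bar v^k$, with value functions $\gamma_1,\dots,\gamma_k$.

(R2) $\nabla f(\bar x)+\sum_{a=1}^k\bar u_a\nabla\gamma_a(\bar x)=0$ with all $\bar u_a>0$.

(R3) The matrix

$$K=\begin{pmatrix}W&A\\-A^T&0\end{pmatrix},\qquad W=\nabla^2f(\bar x)+\sum_{a=1}^k\bar u_a\nabla^2\gamma_a(\bar x),\quad A=(\nabla\gamma_1(\bar x),\dots,\nabla\gamma_k(\bar x)),$$

is nonsingular. In particular, $A$ has full column rank and $k\le n$.

Let $V_+(x)=\{v\in V:g(x,v)>0\}$ be the violated index set, and let $e_a=e(\bar v^a)$. We define

$$k(\bar x)=k,\qquad \sigma(\bar x)=\operatorname{sign}\det K\cdot\prod_{a=1}^ke_a,\qquad \nu(\bar x)=\chi(V_+(\bar x))-\#\{a:e_a=-1\}.\tag{6}$$

The proof of Theorem 6 will show that $\chi(V_+(\bar x))$ is well defined. The **weight** of $\bar x$ is the monomial

$$\operatorname{wt}(\bar x)=\sigma(\bar x)s^{k(\bar x)}t^{\nu(\bar x)}.$$

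A problem is **regular** if all its substationary points are regular. We shall see that they are then finite in number. The sum of their weights is the **counting polynomial** $T(s,t)\in\mathbb Z[s,t,t^{-1}]$.

## 3. The Degree of the Smoothing Function

It is useful to smooth the two levels separately. Let $G_p^{\epsilon,\tau}$ be obtained from (3) by using $-\phi^\epsilon$ in the second block and $-\phi^\tau$ in the fourth. Then $G_p^{\epsilon,\epsilon}$ and $H_p^\epsilon$ differ only in the signs of $p(1+q)$ rows. We write $z=(x,u,v,w)$ and note that

$$\phi^\epsilon(a,b)=0\iff a\ge0,\quad b\ge0,\quad ab=\epsilon^2/2.\tag{7}$$

LEMMA 2. *For fixed $p$, the zeros of $G_p^{\epsilon,\tau}$ are bounded. The bound is uniform when $(\epsilon,\tau)$ ranges over a bounded set and $(f,g)$ ranges over the convex hull of finitely many pairs satisfying (5) with the same $\hat x$.*

*Proof.* The constants $\delta$ and $\kappa$ can be chosen uniformly on the convex hull. At a zero we have $v^i\in V$ and $u,w\ge0$. Multiplying the first block by $x-\hat x$ and using (5) and (7), we get

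$$\delta\|x-\hat x\|+\delta\sum_{i=1}^pu_i\le\kappa+p\epsilon^2/2.$$

So $x$ and $u$ are bounded. Suppose that $\|w^i\|\to\infty$ along a sequence of zeros. A limit point $(v,y)$ of $(v^i,w^i/\|w^i\|)$ then satisfies $\sum_jy_j\nabla c_j(v)=0$, $y_jc_j(v)=0$ for all $j$, and $\|y\|=1$. This contradicts LICQ. □

Since only $p\le n$ is needed, Lemma 2 shows that the set of substationary points is compact. Call an open set $U\subset R^n$ *admissible* if its boundary contains no substationary point. For such a set, define

$$D_p(U)=\deg\big(G_p^{0,0},\{z:x\in U\},0\big),$$

where the Brouwer degree [2] is taken within a ball containing all zeros. By Lemma 2 and homotopy invariance, we may replace $G_p^{0,0}$ by $G_p^{\epsilon,\tau}$ for all small $\epsilon$ and $\tau$. If $U=R^n$, we may do so for all $\epsilon$ and $\tau$.

The next lemma gives the sign of the Jacobian when only the upper level is smoothed.

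LEMMA 3. *Let $\epsilon\ge0$, and let $z$ be a zero of $G_p^{\epsilon,0}$. Suppose that each $u_i>0$ and that each $v^i$ is a nondegenerate KKT point of (2), with value function $\gamma_i$. Let $A_z=(\nabla\gamma_1(x),\dots,\nabla\gamma_p(x))$. Then $G_p^{\epsilon,0}$ is smooth near $z$, and*

$$\operatorname{sign}\det\nabla G_p^{\epsilon,0}(z)=\prod_{i=1}^pe(v^i)\cdot\operatorname{sign}\det\begin{pmatrix}\nabla^2f+\sum_iu_i\nabla^2\gamma_i&A_z\\-A_z^T&\operatorname{diag}(-\gamma_i/u_i)\end{pmatrix}.\tag{8}$$

*Proof.* No Fischer–Burmeister function is evaluated at the origin, so the map is smooth near $z$.

Consider the derivative of the $i$th group of lower level equations with respect to $(v^i,w^i)$. An inactive constraint contributes a unit row in the position of $w^i_j$. After deleting these rows and the corresponding columns, we are left with

$$\begin{pmatrix}u_iM&C\\-C^T&0\end{pmatrix},$$

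where $M$ is the Hessian of the Lagrangian of (2) and the columns of $C$ are the active gradients. The determinant of this matrix has the same sign as that of $M$ restricted to $\ker C^T$, namely $e(v^i)$.

We may therefore eliminate $(v,w)$. The Schur complement is the Jacobian of

$$(x,u)\mapsto\Big(\nabla f(x)+\sum_iu_i\nabla\gamma_i(x),\ \big(-\phi^\epsilon(u_i,-\gamma_i(x))\big)_i\Big).$$

At a zero $(a,b)\ne0$ of $\phi^\epsilon$, we have $-\nabla\phi^\epsilon(a,b)=(b,a)/(a+b)$. Multiplying the $i$th of the last $p$ rows by $(u_i-\gamma_i)/u_i>0$ gives the matrix in (8). □

In particular, at a regular point, $\sigma$ equals $(-1)^{k(1+q)}\operatorname{sign}\det\nabla H_k^0$. It can thus be read from the Newton matrix.

THEOREM 4. *Under Assumption 1, $D_p(R^n)=\chi(V)^p$ for every $p\ge0$, with the convention $0^0=1$. Hence $H_p^\epsilon$ has degree $(-1)^{p(1+q)}\chi(V)^p$ for every $\epsilon\ge0$.*

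*Proof.* Let $f_1(x)=\frac12\|x-\hat x\|^2$. By (F2), there is an affine function $g_1(v)$, negative on $V$, for which all KKT points of (2) are nondegenerate. The pair $(f_1,g_1)$ satisfies (5) with the same $\hat x$. By Lemma 2, the linear homotopy from $(f,g)$ to $(f_1,g_1)$ preserves the degree.

For the new data and $\epsilon>0$, a zero of $G_p^{\epsilon,0}$ consists of $x=\hat x$, an arbitrary $p$-tuple of KKT points of (2), and uniquely determined $u$ and $w$. The matrix on the right of (8) is diagonal with positive diagonal entries. The degree is therefore $(\sum_ve(v))^p$, which is $\chi(V)^p$ by (F3). □

## 4. The Conservation Law

In this section we find how the degree $\chi(V)^p$ is distributed over the substationary points. Define linear functionals $\Lambda_p$ on $\mathbb Z[t,t^{-1}]$ by

$$\Lambda_p(t^j)=(\chi(V)-j)^p,\qquad p=0,1,2,\dots.$$

Since Vandermonde matrices are nonsingular, a Laurent polynomial is determined by its values under all $\Lambda_p$.

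### 4.1. THE LOCAL DEGREE

LEMMA 5. *A regular substationary point $\bar x$ is isolated among all substationary points.*

*Proof.* Let $x^r\to\bar x$ be substationary. By (F1), for large $r$ all attainers of $x^r$ lie on the branches through $\bar v^1,\dots,\bar v^k$. Hence there are $u^r\ge0$ with

$$\nabla f(x^r)+\sum_au_a^r\nabla\gamma_a(x^r)=0,\qquad u^r_a\gamma_a(x^r)=0.$$

Since $A$ has full column rank, $u^r\to\bar u>0$. Thus $\gamma_a(x^r)=0$ for all $a$ when $r$ is large. By (R3) and the inverse function theorem, $x^r=\bar x$. □

When $p>k$, the zeros of $H_p^0$ over $\bar x$ are in general not isolated. A surplus attainer can share a multiplier with another one, or move freely with multiplier zero. The next theorem gives the degree of this whole set of zeros.

THEOREM 6. *Let Assumption 1 hold, let $\bar x$ be a regular substationary point with data $k,\nu,\sigma$, and let $U$ be a sufficiently small ball around $\bar x$. Then for every $p\ge0$,*

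$$D_p(U)=\Lambda_p\big(\sigma(1-t)^kt^\nu\big)=\sigma\sum_{j=0}^k(-1)^j\binom kj(\chi(V)-\nu-j)^p.\tag{9}$$

*Proof.* By Lemma 5, we may assume that $\bar x$ is the only substationary point in the closure $\bar U$.

*Step 1. Reduction to the case where all KKT points of (2) at $\bar x$ are nondegenerate.* The KKT points form a compact set in which the attainers are isolated. So there is $\beta>0$ such that no KKT point satisfies $0<|g(\bar x,v)|\le3\beta$. Shrink $U$ so that $|g(x,v)-g(\bar x,v)|<\beta/2$ on $\bar U\times V$. This does not change $D_p(U)$.

Let $\omega:R\to[0,1]$ be smooth, equal to $0$ on $[-\beta,\beta]$ and equal to $1$ outside $(-2\beta,2\beta)$. For a vector $\eta$ with $|\eta^Tv|<\frac12\min\{\beta,\delta\}$ on $V$, put

$$g_\theta(x,v)=g(x,v)+\theta\,\omega(g(\bar x,v))\,\eta^Tv,\qquad0\le\theta\le1.$$

These functions satisfy (5) with $\delta/2$ in place of $\delta$. For $x\in\bar U$, every zero of $g_\theta(x,\cdot)$ in $V$ lies in the open set $\{|g(\bar x,\cdot)|<\beta\}$, where $g_\theta=g$. Hence the substationary points in $\bar U$ and their attainers do not depend on $\theta$. Neither do $D_p(U)$, $K$, the signs $e_a$, or the set $V_+(\bar x)$.

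Consider the KKT points for $-g_1(\bar x,\cdot)$. Those with $|g(\bar x,v)|<\beta$ are the attainers. By (F1), there are none with $\beta\le|g(\bar x,v)|\le3\beta$ if $\eta$ is small. The remaining ones are KKT points for $-g(\bar x,v)-\eta^Tv$, and they are nondegenerate for almost every $\eta$ by (F2). We fix such an $\eta$ and replace $g$ by $g_1$.

*Step 2. The zeros of $G_p^{\epsilon,0}$.* Let $\bar v^{k+1},\dots,\bar v^N$ be the KKT points with $g(\bar x,v)<0$, and extend the notation $\gamma_a$, $e_a$ to them. By (F3),

$$\sum_{a=1}^Ne_a=\chi(V)-\chi(V_+(\bar x)).\tag{10}$$

Let $\mu=\epsilon^2/2>0$. As $\epsilon\to0$, the $x$-parts of all zeros with $x\in\bar U$ tend to $\bar x$, by Lemma 2. At such a zero, $u_i>0$ and $v^i$ is a KKT point of (2) with $g(x,v^i)<0$. For small $\epsilon$, the point $v^i$ therefore lies on the branch through some $\bar v^{\pi(i)}$. This defines a map

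$$\pi:\{1,\dots,p\}\to\{1,\dots,N\}.$$

We have $u_i=-\mu/\gamma_{\pi(i)}(x)$, and the zero is determined by $\pi$ and $x$. Put $n_a=\#\pi^{-1}(a)$ and $r_a=\sum_{\pi(i)=a}u_i$. The remaining equations are

$$\begin{cases}\displaystyle\nabla f(x)+\sum_{a\le k}r_a\nabla\gamma_a(x)-\mu\sum_{a>k}n_a\frac{\nabla\gamma_a(x)}{\gamma_a(x)}=0,\\ -r_a\gamma_a(x)=n_a\mu,\qquad a=1,\dots,k.\end{cases}\tag{11}$$

The first equation gives $r_a\to\bar u_a>0$ for $a\le k$. Thus the image of $\pi$ contains $\{1,\dots,k\}$.

Conversely, fix any $\pi$ with this property. We argue as for the classical barrier trajectory [5]. At $\mu=0$, the Jacobian of (11) with respect to $(x,r_1,\dots,r_k)$ at $(\bar x,\bar u)$ is $K$ with its last rows multiplied by the $\bar u_a$. So (11) has a unique solution near $(\bar x,\bar u)$ for small $\mu>0$. It satisfies $\gamma_a(x)<0$ for all $a\le N$, and hence gives a zero of $G_p^{\epsilon,0}$. The zeros with $x\in U$ thus correspond bijectively to the maps $\pi$ whose image contains $\{1,\dots,k\}$.

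*Step 3. The signs.* The lower right block in (8) is positive definite. Its Schur complement is

$$W+o(1)+\sum_{a\le k}\frac{r_a}{-\gamma_a}\nabla\gamma_a\nabla\gamma_a^T,$$

because the terms with $\pi(i)>k$ are $O(\mu)$. This is also the Schur complement of the positive definite lower right block in

$$\begin{pmatrix}W+o(1)&A(x)\\-A(x)^T&\operatorname{diag}(-\gamma_a/r_a)_{a\le k}\end{pmatrix},\qquad A(x)=(\nabla\gamma_a(x))_{a\le k}.$$

The last matrix tends to $K$. For small $\epsilon$, the zero belonging to $\pi$ is therefore nonsingular and has sign $\operatorname{sign}\det K\cdot\prod_ie_{\pi(i)}$.

Summing over $\pi$ by inclusion–exclusion and using (10), we obtain

$$\begin{aligned}D_p(U)&=\operatorname{sign}\det K\sum_{S\subset\{1,\dots,k\}}(-1)^{|S|}\Big(\chi(V)-\chi(V_+(\bar x))-\sum_{a\in S}e_a\Big)^p\\&=\operatorname{sign}\det K\cdot\Lambda_p\Big(t^{\chi(V_+(\bar x))}\prod_{a=1}^k(1-t^{e_a})\Big).\end{aligned}$$

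Since $1-t^{-1}=-t^{-1}(1-t)$, definition (6) turns this into (9). □

### 4.2. THE GLOBAL IDENTITY

THEOREM 7. *A regular problem satisfying Assumption 1 has finitely many substationary points, and its counting polynomial satisfies*

$$T(1-t,t)=1.\tag{12}$$

*Proof.* The set of substationary points is compact, and it is discrete by Lemma 5. By additivity of the degree and Theorems 4 and 6,

$$\Lambda_p\big(T(1-t,t)\big)=D_p(R^n)=\chi(V)^p=\Lambda_p(1)$$

for all $p\ge0$. This implies (12). □

The finite identity mentioned in Section 1 is a special case. Given constraints $g_i(x)\le0$, let $V$ be a disjoint union of balls with centers $o_i$, and put $g(x,v)=g_i(x)-\|v-o_i\|^2$ on the $i$th ball.

The theorems also limit what can be assumed about the Newton matrix. Suppose that $\chi(V)=1$, as for a box, and that some regular point has $k\ge2$ attainers. For $p=k$, its local degree (9) is $\pm k!$, while the total degree is $1$. So for small $\epsilon>0$, the determinant of $\nabla H_k^\epsilon$ cannot have the same nonzero sign at all zeros of $H_k^\epsilon$. The nonsingularity required in [12, Assumption 4] then fails on every connected set that contains these zeros.

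### 4.3. REGULARITY

We now show that regularity is generic. Consider the data

$$f(x)+d^Tx,\qquad g(x,v)+\zeta(v),\tag{13}$$

where $d\in R^n$ and $\zeta$ is a polynomial of degree at most $3n+2$. They satisfy Assumption 1 when $(d,\zeta)$ is small.

THEOREM 8. *Under Assumption 1(i), all substationary points of the problem with data (13) are regular for almost every $(d,\zeta)$.*

*Proof.* The value, gradient and Hessian of $\zeta$ can be prescribed independently at any $n+1$ distinct points. To see this for one of the points, multiply an arbitrary quadratic by $n$ cubes of affine functions, each vanishing at one of the other points but not at this one.

For $J\subset\{1,\dots,q\}$, the points of $V$ with active set $J$ form a manifold $V_J$ of dimension $m-|J|$. Fix $k\le n+1$ and sets $J_1,\dots,J_k$. Take as unknowns $x$, distinct points $v^a\in V_{J_a}$, and $y^a\in R^{J_a}$. They range over a manifold of dimension $n+km$. Writing $f,g$ for the perturbed data, consider the $k(m+1)$ equations

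$$g(x,v^a)=0,\qquad-\nabla_vg(x,v^a)+\sum_{j\in J_a}y^a_j\nabla c_j(v^a)=0,\qquad a=1,\dots,k,\tag{14}$$

and, with $k$ more unknowns $u_a$, the $n$ equations

$$\nabla f(x)+\sum_au_a\nabla_xg(x,v^a)=0.\tag{15}$$

We form the following systems.

(a) System (14) with $k=n+1$.

(b) System (14)–(15) with one of the unknowns $u_a$ or $y^a_j$ fixed at zero.

(c) System (14)–(15) together with $M_a\xi=\sum_{j\in J_a}\theta_j\nabla c_j(v^a)$ for one $a$. Here $M_a$ is the Hessian of the lower level Lagrangian, and the new unknowns are $\theta\in R^{J_a}$ and a unit vector $\xi$ tangent to $V_{J_a}$ at $v^a$. This adds $m$ equations and $m-1$ unknowns.

(d) System (14)–(15) itself.

In each case the derivative with respect to $(d,\zeta)$ is surjective. By the parametric transversality theorem [8], for almost every $(d,\zeta)$, zero is a regular value of each of these finitely many systems. Systems (a)–(c) have one more equation than unknowns, so they have no solutions.

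Now let $x$ be substationary. By (a), it has at most $n$ attainers. List all of them, giving multiplier zero to any that are not needed in (15). By (b), all $u_a$ and $y^a_j$ are in fact positive. By (c), the attainers are nondegenerate. Finally, the Jacobian of the square system (d) is nonsingular. Eliminating the $(v^a,y^a)$ from it leaves $K$, up to the signs of some rows. □

As a consequence, the local sums in (4) have a meaning for degenerate problems too.

THEOREM 9. *Let Assumption 1 hold and let $U$ be admissible. There is a unique $I_U\in\mathbb Z[t,t^{-1}]$ such that $D_p(U)=\Lambda_p(I_U)$ for all $p$. For every sufficiently small perturbation (13) that is regular, $I_U$ equals the sum of $\sigma(1-t)^kt^\nu$ over the substationary points in $U$.*

*Proof.* By Lemma 2, applied with $p=0,\dots,n$, the set $U$ remains admissible for all $(d,\zeta)$ in a ball around zero. Every $D_p(U)$, including those with $p>n$, is then constant on this ball. By Theorem 8 the ball contains regular problems, and Theorem 6 applies to each of them. □

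## 5. The Converse

The counting polynomial of a regular strictly convex problem has two further properties. Its degree in $s$ is at most $n$. Also $T(0,t)=t^{\nu_0}$ for some integer $\nu_0$, since the only point with $k=0$ is the unconstrained minimizer of $f$, where $K=\nabla^2f$. In this section we show that for $m\ge2$ there are no other restrictions.

A *profile* in an open ball $B\subset R^m$ is a smooth function $h\ge0$, $h\not\equiv0$, with compact support in $B$, whose critical points in $\{h>0\}$ are finite in number, nondegenerate, and have distinct values. Put

$$C(h)=\{1/h(v):\ h(v)>0,\ \nabla h(v)=0\},\qquad E_h(y)=\chi(\{v:\ yh(v)>1\}).$$

By Morse theory, $E_h$ is a left continuous step function that vanishes for $y\le\min C(h)$. It jumps exactly at the points $1/h(v)\in C(h)$, by the amount $e(v)=\pm1$ computed for $-h$. The first jump is from $0$ to $1$.

LEMMA 10. *Let $\alpha_1,\dots,\alpha_L$ be integers, positive if $m=1$. In any ball $B$ there is a profile $h$ with $E_h(y_i)=\alpha_i$ for some numbers $0<y_1<\dots<y_L$ outside $C(h)$.*

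*Proof.* We construct compact smooth domains $\Omega_i\subset B$ with $\Omega_{i-1}\subset\operatorname{int}\Omega_i$ and $\chi(\Omega_i)=\alpha_i$. Start with a closed ball, concentric with $B$, that contains $\Omega_{i-1}$ in its interior. If $\alpha_i\ge1$, add $\alpha_i-1$ disjoint small balls. Otherwise $m\ge2$, and we add $1-\alpha_i$ disjoint thickened figure eights, each of Euler characteristic $-1$. Let $\Omega_{L+1}\subset B$ be a concentric ball containing $\Omega_L$ in its interior.

Choose a smooth $h$ for which $L+2-i$ is a regular value and $\{h\ge L+2-i\}=\Omega_i$, for $i=1,\dots,L+1$. Outside $\Omega_{L+1}$, let $h$ be radial, with negative radial derivative until it reaches zero inside $B$. A small perturbation inside $\Omega_{L+1}$, away from the boundaries $\partial\Omega_i$, makes the critical points there nondegenerate with distinct values [13, §2]. Take $y_i=1/(L+2-i)$. □

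By LICQ, $V$ has interior points. Fix disjoint open balls $B_1,\dots,B_n$ in its interior. A *model problem* in $j\le n$ variables has a coercive objective $f$ with positive definite Hessian and the constraint function

$$g(x,v)=\sum_{l=1}^jx_lh_l(v)-1,$$

where $h_l$ is a profile in $B_l$. It is strictly convex, with $\hat x=0$.

A point $x$ has one attainer for each $l$ with $x_l\in C(h_l)$, and no others. The value function of this attainer is affine, and its gradient is a positive multiple of the $l$th unit vector. Hence $x$ is substationary if and only if, for every $l$,

$$\partial_lf(x)=0,\qquad\text{or}\qquad\partial_lf(x)<0\ \text{ and }\ x_l\in C(h_l).\tag{16}$$

It is regular if and only if $\partial_lf(x)<0$ whenever $x_l\in C(h_l)$. In that case $W=\nabla^2f$ and $\det K>0$, so (6) gives $\operatorname{wt}(x)=\prod_lP_{h_l}(x_l)$, where

$$P_h(y)=\begin{cases}t^{E_h(y)},&y\notin C(h),\\[2pt] s\,\dfrac{t^{E_h(y-)}-t^{E_h(y+)}}{1-t},&y\in C(h).\end{cases}\tag{17}$$

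Thus a jump from $i$ to $i+1$ contributes the factor $st^i$, and a jump from $i+1$ to $i$ contributes $-st^i$. For $j=0$ we regard the problem as having one point, of weight $1$.

LEMMA 11. *Consider a regular model problem in $j<n$ variables, a profile $h$ in $B_{j+1}$, and a number $\psi(\bar x)\notin C(h)$ for each substationary point $\bar x$. There is a regular model problem in $j+1$ variables whose substationary points correspond bijectively to the pairs*

$$(\bar x,y),\qquad y\in\{\psi(\bar x)\}\cup\{c\in C(h):c<\psi(\bar x)\},$$

*and have the weights $\operatorname{wt}(\bar x)P_h(y)$.*

*Proof.* Extend $\psi$ to a smooth function with compact support. Let $\rho(r)=\sqrt{1+r^2}$, and for $\eta>0$ put

$$\tilde f(x,y)=f(x)+\eta\rho(y-\psi(x)),\qquad\tilde g(x,y,v)=g(x,v)+yh(v).$$

The function $\tilde f$ is coercive. Its Hessian form at a vector $(\xi,\xi')$ is

$$\xi^T(\nabla^2f-\eta\rho'\nabla^2\psi)\xi+\eta\rho''(\xi'-\nabla\psi^T\xi)^2.$$

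This is positive definite for small $\eta$, because $|\rho'|<1$, $\rho''>0$ and $\psi$ has compact support.

A *pattern* fixes some of the coordinates $x_l$ at values in $C(h_l)$ and leaves the others free. There are finitely many patterns, and $f$ has a unique minimizer on each. Call a pattern *good* if $\partial_lf<0$ at this minimizer for every fixed coordinate. By (16), substationary points correspond bijectively to good patterns. Regularity means that their free coordinates lie outside the sets $C(h_l)$. At the minimizer of a pattern that is not good, some fixed coordinate has $\partial_lf>0$. Otherwise this minimizer would be substationary without being regular.

Take an old pattern with minimizer $\bar x$. If $y$ is left free, the minimizer of $\tilde f$ is $(\bar x,\psi(\bar x))$, and there $\nabla_x\tilde f=\nabla f$. This new pattern is good exactly when the old one is.

If $y$ is fixed at $c\in C(h)$, the minimizer $(x_\eta,c)$ satisfies $x_\eta\to\bar x$ and $\nabla_x\tilde f(x_\eta,c)\to\nabla f(\bar x)$ as $\eta\to0$. Moreover,

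$$\partial_y\tilde f(x_\eta,c)=\eta\rho'(c-\psi(x_\eta)).$$

For small $\eta$, this new pattern is therefore good exactly when the old one is good and $c<\psi(\bar x)$.

In both cases the free coordinates of a good pattern stay outside the critical sets. So the new problem is regular, and the weights follow from (17). □

THEOREM 12. *Let $n\ge1$, and let $V$ satisfy Assumption 1(i). Let $T=\sum_{j=0}^ns^jT_j(t)$, with $T_j\in\mathbb Z[t,t^{-1}]$, satisfy*

$$T(1-t,t)=1,\qquad T_0=t^{\nu_0}\ \text{ for some }\nu_0\in\mathbb Z.\tag{18}$$

*If $m=1$, assume also that $T\in\mathbb Z[s,t]$, that $\nu_0\ge1$, and that $T(s,0)=s^{p^*}$ for some $p^*\ge1$. Then $T$ is the counting polynomial of a regular strictly convex problem in $n$ variables with index set $V$ and with $g$ affine in $x$.*

*In particular, for $m\ge2$, the counting polynomials of regular strictly convex problems in $n$ variables on $V$ are exactly the elements of $\mathbb Z[s,t,t^{-1}]$ that have degree at most $n$ in $s$ and satisfy (18).*

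*Proof.* In Lemma 11, say that $\bar x$ is *shifted by* $\alpha$ if $E_h(\psi(\bar x))=\alpha$. The weights (17) telescope, so such a shift replaces $\operatorname{wt}(\bar x)$ in the counting polynomial by

$$\operatorname{wt}(\bar x)\Big(t^\alpha+s\frac{1-t^\alpha}{1-t}\Big).\tag{19}$$

By Lemma 10, one application of Lemma 11 can shift each point by its own prescribed integer, provided that these integers are nonnegative when $m=1$. A zero shift can be obtained with $\psi(\bar x)=0$. If $\alpha\ne0$, the first jump of $E_h$ produces a point of weight $s\operatorname{wt}(\bar x)$.

Put $R_j=\sum_{i\ge j}(1-t)^{i-j}T_i$. Then

$$R_0=1,\qquad R_j=T_j+(1-t)R_{j+1},\qquad R_n=T_n.\tag{20}$$

For $1\le j<n$, let

$$Q_j=\begin{cases}T_j-R_j+1-t,&\text{if }m=1\text{ and }j<p^*,\\T_j-R_j,&\text{otherwise.}\end{cases}$$

We have $Q_j(1)=0$. If $m=1$, then $R_j(0)$ is $1$ for $j\le p^*$ and $0$ for $j>p^*$, so $Q_j$ is a polynomial with $Q_j(0)=0$. Hence we can write

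$$Q_j=\sum_{r=1}^{N_j}\big(t^{\alpha_{jr}}-t^{\beta_{jr}}\big),$$

with all exponents at least $1$ if $m=1$.

We claim that for $j=1,\dots,n$ there is a regular model problem in $j$ variables with counting polynomial

$$\sum_{i<j}s^iT_i+s^jR_j,\tag{21}$$

which has $N_j+\dots+N_{n-1}$ disjoint pairs of substationary points with the weights $s^jt$ and $-s^jt$.

For $j=1$, use Lemma 10 with the sequence $1,2,1,2,\dots,1,\nu_0$, where the part before $\nu_0$ contains $N_1+\dots+N_{n-1}$ twos. Apply Lemma 11 to the problem in zero variables, with $\psi=y_L$. By (19) and (20), the counting polynomial is $T_0+sR_1$. Each passage of $E_h$ from $1$ to $2$ and back contains a jump of weight $st$ and a jump of weight $-st$. This gives the required pairs.

Suppose that the claim holds for some $j<n$. We apply Lemma 11 with the following shifts.

- Choose $N_j$ of the pairs. In the $r$th pair, shift the positive point by $\alpha_{jr}-1$ and the negative point by $\beta_{jr}-1$.
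- Shift both points of each remaining pair by $1$.
- If $m=1$ and $j<p^*$, shift one point of weight $s^j$ by $1$. Such a point exists because $R_j(0)=1$.
- Shift all other points by $0$.

By (19), the coefficient of $s^j$ increases by $T_j-R_j$, and the coefficient of $s^{j+1}$ becomes $(R_j-T_j)/(1-t)=R_{j+1}$. The other coefficients are unchanged. Each remaining pair produces a pair with the weights $\pm s^{j+1}t$. This proves the claim. For $j=n$, the polynomial (21) is $T$.

The last assertion follows by combining this construction with Theorem 7 and the first paragraph of this section. □

Theorem 12 describes signed counts. It does not determine how many cancelling pairs a problem must have.

## 6. A Special Case

Let $V$ be a compact interval in $R$, and let $x$ be a regular substationary point. Then $V_+(x)$ has finitely many components, and $\chi(V_+(x))$ is their number. Two components share an endpoint exactly at an interior zero of $g(x,\cdot)$ with positive values on both sides. These zeros are the attainers of index one. Hence

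$$\nu(x)=\text{the number of components of the closure of }V_+(x).\tag{22}$$

In particular, $\nu(x)\ge0$, with equality if and only if $x$ is feasible.

THEOREM 13. *Let $V$ be a compact interval satisfying Assumption 1(i). The counting polynomials of regular strictly convex problems in $n$ variables on $V$ are $T=1$ and the polynomials $T\in\mathbb Z[s,t]$ of degree at most $n$ in $s$ such that*

$$T(1-t,t)=1,\qquad T(0,t)=t^{\nu_0},\qquad T(s,0)=s^{p^*}\qquad\text{for some }\nu_0,p^*\ge1.\tag{23}$$

*In every such problem, the number $p^*$ of attainers of the optimal solution satisfies*

$$p^*=\sum_{x:\ \nu(x)=1}\sigma(x).\tag{24}$$

*Thus there are at least $p^*$ infeasible substationary points whose violated index set has a single interval as its closure.*

*Proof.* By (22), $T$ is a polynomial, and $T(s,0)$ counts the feasible substationary points. By convexity such a point is optimal, so there is at most one. Since $T(1,0)=1$ by Theorem 7, there is exactly one, and its sign is positive. Therefore $T(s,0)=s^{p^*}$, where $p^*$ is its number of attainers.

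Let $x_0$ be the unconstrained minimizer of $f$, so that $T(0,t)=t^{\nu_0}$ with $\nu_0=\nu(x_0)$. If $\nu_0\ge1$, then $T(0,0)=0$, so $p^*\ge1$ and (23) holds. If $\nu_0=0$, then $x_0$ is feasible. Every substationary point minimizes $f$ subject to the constraints at its own attainers, and so it equals $x_0$. In this case $T=1$.

Conversely, Theorem 12 realizes all the polynomials in (23), and $f=\|x\|^2$, $g=-1$ gives $T=1$. Differentiating $T(1-t,t)=1$ at $t=0$ gives (24). □

EXAMPLE 14. Let

$$f(x)=\tfrac12\big((x_1+\tfrac73)^2+x_2^2\big),\qquad g(x,v)=-(v^2-1)^2-x_1-x_2v,\qquad V=[-2,2].$$

The upper level equation is $(x_1+\frac73,x_2)=\sum_iu_i(1,v^i)$.

If $v=2$ were an attainer of a substationary point, then $x_2\le-24$ and $g(x,\cdot)$ would be strictly increasing on $V$. So $2$ would be the only attainer and $x_2=2u\ge0$, a contradiction. By symmetry, $-2$ is not an attainer either.

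The attainers are therefore multiple roots of the quartic $g(x,\cdot)$. Two distinct ones occur only at $x=0$. A single attainer $v$ gives

$$x=\big((v^2-1)(3v^2+1),\,-4v(v^2-1)\big),$$

and the upper level equation reduces to $v(3v^2-2)(3v^2+4)=0$. Together with the unconstrained minimizer, this gives the five points in Table 1. The last two columns contain their local degrees (9).

*Table 1.* Substationary points of Example 14

| $x$ | Attainers | $k$ | $\nu$ | $\sigma$ | $D_1$ | $D_2$ |
|---|---|---|---|---|---|---|
| $(-7/3,\ 0)$ | none | 0 | 1 | $+1$ | $0$ | $0$ |
| $(-1,\ \frac43\sqrt{2/3})$ | $\sqrt{2/3}$ | 1 | 1 | $+1$ | $1$ | $-1$ |
| $(-1,\ -\frac43\sqrt{2/3})$ | $-\sqrt{2/3}$ | 1 | 1 | $+1$ | $1$ | $-1$ |
| $(-1,\ 0)$ | $0$ | 1 | 1 | $-1$ | $-1$ | $1$ |
| $(0,\ 0)$ | $\pm1$ | 2 | 0 | $+1$ | $0$ | $2$ |

Only the last point is feasible. The counting polynomial is $T=t+st+s^2$, and indeed $t+(1-t)t+(1-t)^2=1$. Each degree column sums to $\chi(V)^p=1$. The signs of the four infeasible points sum to $2$, the number of attainers of the solution.

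## References

1. Clarkson, K.L. (1993), A bound on local minima of arrangements that generalizes the upper bound theorem, *Discrete and Computational Geometry* 10, 427–433.
2. Deimling, K. (1985), *Nonlinear Functional Analysis*, Springer, Berlin.
3. Edelsbrunner, H., Garber, A. and Saghafian, M. (2024), On spheres with $k$ points inside, arXiv:2410.21204.
4. Fabricius-Bjerre, Fr. (1962), On the double tangents of plane closed curves, *Mathematica Scandinavica* 11, 113–116.
5. Fiacco, A.V. and McCormick, G.P. (1968), *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York.
6. Gärtner, B. and Welzl, E. (2001), A simple sampling lemma: analysis and applications in geometric optimization, *Discrete and Computational Geometry* 25, 569–590.
7. Hettich, R. and Kortanek, K.O. (1993), Semi-infinite programming: theory, methods, and applications, *SIAM Review* 35, 380–429.
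8. Hirsch, M.W. (1976), *Differential Topology*, Springer, New York.
9. Jongen, H.Th., Jonker, P. and Twilt, F. (2000), *Nonlinear Optimization in Finite Dimensions*, Kluwer Academic Publishers, Dordrecht.
10. Jongen, H.Th. and Shikhman, V. (2011), General semi-infinite programming: critical point theory, *Optimization* 60, 859–873.
11. Kojima, M. (1980), Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.), *Analysis and Computation of Fixed Points*, Academic Press, New York, pp. 93–138.
12. Li, D.-H., Qi, L., Tam, J. and Wu, S.-Y. (2004), A smoothing Newton method for semi-infinite programming, *Journal of Global Optimization* 30, 169–194.
13. Milnor, J. (1965), *Lectures on the h-Cobordism Theorem*, Princeton University Press, Princeton.
14. Qi, L., Ling, C., Tong, X. and Zhou, G. (2009), A smoothing projected Newton-type algorithm for semi-infinite programming, *Computational Optimization and Applications* 42, 1–30.
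15. Qi, L., Wu, S.-Y. and Zhou, G. (2003), Semismooth Newton methods for solving semi-infinite programming problems, *Journal of Global Optimization* 27, 215–232.
16. Viro, O.Ya. (1988), Some integral calculus based on Euler characteristic. In: *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, Springer, Berlin, pp. 127–138.
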